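# How many nearest neighbours does square-root wavelet density estimation need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The wavelet coefficients of the square root of a density can be estimated from the volumes of nearest-neighbour balls. This paper determines what can be gained by using any other function of an observation and its $k$ nearest neighbours, for fixed $k$. The density has $m$ bounded derivatives and is bounded away from zero on a convex body in $\mathbb R^d$, $d\ge2$, and the summands have bounded second moment. For a smooth wavelet supported away from the boundary, the best worst-case root mean squared error is of exact order $n^{-1/2}+n^{-2\min(K,m)/d}$. Here $K=k$ if only distances are used or if $k=1$, and $K=k+1$ otherwise. The lower bound also applies to entropy estimation. It follows that distance-based weights can give a rate-optimal linear wavelet estimator of $\sqrt f$, in the interior of the support, exactly when $1/k\le 4/d+2/m$. This restriction disappears if first neighbours in several metrics are combined.

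## 1 Introduction

A truncated wavelet expansion of a density $f$ need not be non-negative. One remedy is to expand $g=\sqrt f$ and to square the estimate. For a father wavelet $\varphi$ on $\mathbb R^d$, put $\varphi_{j,z}(x)=2^{jd/2}\varphi(2^jx-z)$. The quantities to be estimated are then
$$\alpha_{j,z}=\int\varphi_{j,z}\sqrt f .$$
They are non-linear in $f$, so sample averages are not available.

Penev and Dechevsky (1997) estimated them from spacings when $d=1$. Aya Moreno, Geenens and Penev (2017), hereafter AGP, extended the idea to all dimensions. With $V_{(k);i}$ the volume of the ball centred at $X_i$ and reaching its $k$th nearest neighbour, their estimator is
$$\frac{\Gamma(k)}{\Gamma(k+1/2)}\frac1{\sqrt n}\sum_{i=1}^n\varphi_{j,z}(X_i)\sqrt{V_{(k);i}}.\tag{1.1}$$
They bound its bias by $O(n^{-1/d})$, recommend $k=1$, and state that the density estimator is rate-optimal for smoothness $m$ when $d\le 2m/(m-1)$. Thresholding and cross-validation were added in Aya-Moreno et al. (2022).

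More is known about the related problem of entropy estimation. Away from boundaries, the Kozachenko–Leonenko estimator has a bias of order $n^{-2/d}$. This can be reduced by extrapolating over subsamples (Delattre and Fournier, 2017) or by weighting several estimators (Sricharan et al., 2013). Berrett et al. (2019) impose $\lfloor d/4\rfloor$ cancellation conditions on the weights of successive neighbours. They obtain efficiency for smoothness above $d/2$, without requiring $f$ to be bounded below; see Berrett and Samworth (2023) for other functionals. Ryu et al. (2022) construct asymptotically unbiased functions of one neighbour distance by Laplace inversion.

These works analyse particular estimators. Minimax lower bounds (Birgé and Massart, 1995; Krishnamurthy et al., 2014) cover all estimators, but they exclude the rate $n^{-1/2}$ only when $m<d/4$. Neither kind of result says whether a better function of two or three neighbours could work in every dimension.

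This paper shows that none can, and finds the exact limit. Each neighbour removes two orders of bias and no more. For $k\ge2$, the directions of all $k$ neighbours together are worth exactly one further neighbour. To our knowledge, this is the first lower bound for the whole class of such statistics that depends on $k$. The matching upper bound reaches the rate $n^{-1/2}$ at smoothness $d/4$, half of what the usual pointwise bias expansion requires.

Section 2 defines the estimators. Sections 3 and 4 treat the coefficients and the estimator of $\sqrt f$, respectively. Section 5 evaluates the thresholds and Section 6 concludes. The longer proofs are in the Appendix.

## 2 Definition of the estimators

### 2.1 Motivation

The following heuristic explains the exponent. Put $\gamma=1+2/d$. A ball of volume $v/n$ centred at $x$ contains, on average, about
$$\Lambda(v)=\lambda v+cv^\gamma$$
observations, where $\lambda=f(x)$ and $c$ is proportional to $n^{-2/d}\Delta f(x)$. The first $k$ rescaled volumes have approximate density
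$$\Lambda'(v_1)\cdots\Lambda'(v_{k-1})\cdot\Lambda'(v_k)e^{-\Lambda(v_k)}.$$
The last factor is a derivative in $v_k$ and can be integrated by parts. What remains is a polynomial of degree $k-1$ in $c$, multiplied by $e^{-\Lambda(v_k)}$. Such a polynomial can offset $e^{-cv_k^\gamma}$ up to order $c^{k-1}$ only. This suggests a bias of order $c^k\asymp n^{-2k/d}$.

A proof must also rule out cancellation between different locations $x$. Such cancellation does occur once directions are used, and it gains one power of $c$.

### 2.2 Definition

Let $c_0$ be the volume of the unit ball and let $h=(c_0n)^{-1/d}$. Write $X_{(l);i}$ for the $l$th Euclidean nearest neighbour of $X_i$. Put $Y_{(l);i}=(X_{(l);i}-X_i)/h$, so that $|Y_{(l);i}|^d=nV_{(l);i}$.

A *$k$-neighbour statistic* is any statistic
$$T_n=\frac1n\sum_{i=1}^n\Psi_n(X_i,Y_{(1);i},\dots,Y_{(k);i}).\tag{2.1}$$
The kernel $\Psi_n$ is an arbitrary measurable function. It may depend on $n$, on the target and on the class of densities. The statistic is *radial* if $\Psi_n$ depends on the $Y$'s only through their lengths. Its *size* is
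$$M_n=\{1+\mathbb E_0\Psi_n^2(X_1,Y_{(1);1},\dots,Y_{(k);1})\}^{1/2},$$
where $\mathbb E_0$ refers to the uniform distribution on the support. Estimator (1.1) is radial and has bounded size. We put
$$K=\begin{cases}k&\text{for radial statistics, or if }k=1,\\ k+1&\text{for general statistics with }k\ge2.\end{cases}$$

An important special case uses common weights for all coefficients, as AGP do:
$$\hat\alpha_{j,z}=\frac1n\sum_{i=1}^n\varphi_{j,z}(X_i)W_i,\qquad \hat g_J=\sum_z\hat\alpha_{J,z}\varphi_{J,z}.\tag{2.2}$$
The weights are *radial* if $W_i$ is a measurable function, the same for all $i$ and possibly depending on $n$, of $X_i,V_{(1);i},\dots,V_{(k);i}$. Following the weighting idea of Berrett et al. (2019), we shall use
$$W_i^*=\sum_{l=1}^kw_l\frac{\Gamma(l)}{\Gamma(l+1/2)}\sqrt{nV_{(l);i}},\tag{2.3}$$
where
$$\sum_{l=1}^k w_l\frac{\Gamma(l+1/2+2e/d)}{\Gamma(l+1/2)}=\mathbf 1_{\{e=0\}},\qquad e=0,\dots,k-1.\tag{2.4}$$
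This system has a unique solution, because $\Gamma(l+1/2+t)/\Gamma(3/2+t)$ is a polynomial of degree $l-1$ in $t$. For $k=1$ it gives (1.1).

## 3 Best possible rates for the wavelet coefficients

The following assumptions are in force throughout.

**Assumption 3.1.** The observations $X_1,\dots,X_n$ are i.i.d. with density $f$ on $\mathbb R^d$, $d\ge2$. The integers $k,m\ge1$ are fixed.

**Assumption 3.2.** The function $\varphi$ generates an orthonormal multiresolution analysis and has integral one. It has compact support and $\max(m,d,k+3)$ continuous derivatives.

**Assumption 3.3.** A compact convex set $C$ of unit volume and constants $0<a_1<1<L$ are fixed. The density belongs to $\mathcal F_m$, the class of densities supported on $C$ such that, on $C$, $f\ge a_1$ and all derivatives of order $0,\dots,m$ are continuous and bounded by $L$.

We fix a closed cube $C_0$ in the interior of $C$. Constants implied by $\lesssim$ and $O(\cdot)$ do not depend on $n$ or $f$. In lower bounds they do not depend on the kernel either. The first result covers general integral functionals.

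**Theorem 3.1.** *Let $\phi$ be bounded and not almost everywhere zero on $C$. Let $G(\lambda)=\lambda^p$ with $0<p<1$, or $G(\lambda)=-\lambda\log\lambda$. Put $r=\min(K,m)$ and suppose that $d>2r$. There is $\kappa<\infty$ such that, for all large $n$, every $k$-neighbour statistic of size $M_n\le n^{1/\kappa}$ satisfies*
$$\sup_{f\in\mathcal F_m}\Big|\mathbb E_fT_n-\int_C\phi\,G(f)\Big|\gtrsim M_n^{-\kappa}\,n^{-2r/d}.$$

*Proof.* See Appendix. ∎

When $K\le m$, the proof uses a fixed finite-dimensional family of infinitely smooth densities, all constant near the boundary. The obstacle is therefore not due to roughness, boundary effects or small values of $f$.

For entropy, take $\phi=1$. If $k\le d/4$, no radial statistic of bounded size has bias $o(n^{-1/2})$ uniformly over $\mathcal F_m$, however large $m$ is. Hence $\lfloor d/4\rfloor+1$ neighbours, the number needed to solve the weight equations of Berrett et al. (2019), are also needed by non-linear combinations.

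We now return to $\theta(f)=\int\phi\sqrt f$. Write $\|\phi\|_{r,1}=\sum_{|\beta|\le r}\|\partial^\beta\phi\|_1$.

**Theorem 3.2.** *Let $\phi$ be supported in $C_0$ and have $k+3$ continuous derivatives. The following bounds hold uniformly over $\mathcal F_m$.*

*(i) The radial statistic $T_n^*=n^{-1}\sum_i\phi(X_i)W_i^*$ has variance $O(\|\phi\|_2^2/n)$. For every integer $1\le r\le\min(k,m)$,*
$$|\mathbb E_fT_n^*-\theta(f)|\lesssim\|\phi\|_{r,1}\,(n^{-2r/d}+n^{-1}).\tag{3.1}$$
*Moreover,*
$$|\mathbb E_fT_n^*-\theta(f)|\lesssim\|\phi\|_1\,(n^{-\min(2k,m)/d}+n^{-1}).\tag{3.2}$$
*The constants do not depend on $\phi$.*

*(ii) If $k\ge2$, there is a $k$-neighbour statistic of bounded size with variance $O(1/n)$ and bias $O(n^{-2\min(k+1,m)/d}+n^{-1})$.*

*Proof.* See Appendix. ∎

Bound (3.1) obtains $2r$ orders of bias from $r$ derivatives of $f$. This doubling is familiar for kernel estimators of $\int f^2$ (Bickel and Ritov, 1988; Giné and Nickl, 2008).

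**Corollary 3.1.** *Fix $\phi\ne0$ as in Theorem 3.2. Among sequences of $k$-neighbour statistics of bounded size, radial or general, the best order of $\sup_{\mathcal F_m}\{\mathbb E_f(T_n-\theta(f))^2\}^{1/2}$ is*
$$n^{-1/2}+n^{-2\min(K,m)/d}.$$
*In particular, the rate $n^{-1/2}$ is attainable if and only if $d\le4\min(K,m)$.*

*Proof.* Theorem 3.2 gives the upper bound. Theorem 3.1 gives the lower bound when the second term dominates. For the first term, apply Le Cam's two-point bound to the densities $1\pm n^{-1/2}u$ on $C$, with $u$ smooth, $\int_C u=0$ and $\int\phi u\neq0$. ∎

For the common weights of (2.2), the restriction on size can be dropped. Define
$$\mathcal R_n=\sup_{j,z}\ \sup_{f\in\mathcal F_m}\mathbb E_f(\hat\alpha_{j,z}-\alpha_{j,z})^2,$$
where the first supremum is over $j\ge0$ and $z$ such that $\varphi_{j,z}$ is supported in $C_0$.

**Corollary 3.2.** *If $d\le4\min(k,m)$, the weights (2.3) give $\mathcal R_n=O(1/n)$. If $d>4\min(k,m)$, there is $\epsilon>0$ such that, for all large $n$, every choice of radial weights gives $\mathcal R_n\ge n^{-1+\epsilon}$.*

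*Proof.* See Appendix. ∎

## 4 Best possible rates for the estimator of $\sqrt f$

### 4.1 The exact range of dimensions

**Theorem 4.1.** *With the weights (2.3) and $2^J\asymp n^{1/(2m+d)}$,*
$$\sup_{f\in\mathcal F_m}\mathbb E_f\int_{C_0}(\hat g_J-\sqrt f)^2\lesssim n^{-2m/(2m+d)}+n^{-4k/d}.$$
*The reverse inequality holds for every sequence $J\to\infty$ and all radial weights with $\sup_n\mathbb E_0W_1^2<\infty$.*

*Proof.* See Appendix. ∎

Since $\big||\hat g_J|-\sqrt f\big|\le|\hat g_J-\sqrt f|$, the upper bound also controls the squared Hellinger loss of $\hat g_J^2$ on $C_0$. Comparing the two terms gives the following.

**Corollary 4.1.** *Radial weights with bounded second moment can attain the minimax rate $n^{-2m/(2m+d)}$ in Theorem 4.1 if and only if*
$$\frac1k\le\frac4d+\frac2m .$$

### 4.2 One neighbour in several metrics

The lower bound exploits the fact that all the balls have the same shape. This cannot be dispensed with. For $t>0$, let $S_t=\operatorname{diag}(t^{d-1},t^{-1},\dots,t^{-1})$, which preserves volume. Let $W_i^{(t)}$ be the weight (2.3) with $k=1$, computed from the points $S_t^{-1}X_1,\dots,S_t^{-1}X_n$.

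**Proposition 4.1.** *There are finitely many $t_q>0$ and $u_q\in\mathbb R$, depending only on $d$, such that the weights $W_i=\sum_qu_qW_i^{(t_q)}$ give*
$$\mathcal R_n\lesssim n^{-1}+n^{-4m/d},\qquad \sup_{f\in\mathcal F_m}\mathbb E_f\int_{C_0}(\hat g_J-\sqrt f)^2\lesssim n^{-2m/(2m+d)},$$
*where $2^J\asymp n^{1/(2m+d)}$.*

*Proof.* See Appendix. ∎

Noh et al. (2018) reduce the leading nearest-neighbour bias by learning a metric from the data. Here the metrics are fixed in advance.

## 5 Numerical illustration

For $k=2$, equations (2.4) give
$$W_i^*=\sqrt{n/\pi}\,\Big\{\big(2+\tfrac32d\big)\sqrt{V_{(1);i}}-d\sqrt{V_{(2);i}}\Big\}.$$
If $m\ge2$, these weights estimate all interior coefficients at the rate $n^{-1/2}$ up to dimension 8. No radial weights based on two neighbours do so uniformly in dimension 9. For a fixed coefficient, $m\ge3$ and bounded size, using the directions of the two neighbours moves the limit to exactly 12.

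Table 5.1 evaluates Corollary 4.1. Its first row is the sufficient condition stated by AGP, which concerns Sobolev classes and the whole support.

| | $m=2$ | $m=3$ | $m=4$ | $m=6$ | $m=10$ | $m\to\infty$ |
|---|---|---|---|---|---|---|
| AGP | 4 | 3 | 2 | 2 | 2 | 2 |
| $k=1$ | all | 12 | 8 | 6 | 5 | 4 |
| $k=2$ | all | all | all | 24 | 13 | 8 |
| $k=3$ | all | all | all | all | 30 | 12 |

*Table 5.1. Largest dimension in which the minimax rate is attained. The last three rows are sharp.*

## 6 Conclusions and future work

Changing the function of the neighbours in AGP's construction improves it by a fixed amount. At bounded size, $k$ distances support root-$n$ estimation up to dimension $4k$, and $k\ge2$ positions support it up to dimension $4k+4$. Going further requires more neighbours or another kind of information, such as a second metric.

Three questions are not settled here. The upper bounds exclude the boundary of the support. The lower bound in Theorem 4.1 concerns $\hat g_J$ before it is rescaled to unit norm. Finally, when the size grows polynomially, Corollary 3.2 excludes the parametric rate but does not identify the best exponent.

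## A Appendix

### Preliminaries

Let $\nu$ be Lebesgue measure divided by $c_0$. The ball $B_v=\{|y|^d\le v\}$ then has $\nu(B_v)=v$, and $\int_{B_v}\gamma|y|^2d\nu=v^\gamma$. Integrals with respect to $\nu^k$ are over $|y_1|<\dots<|y_k|$, and in them $v=|y_k|^d$. For a kernel $\Psi$ and a function $\rho$ on $\mathbb R^d$, define
$$\mathcal E_x[\rho]=\rho(0)\int\Psi(x,y)\prod_{l=1}^k\rho(y_l)\exp\Big(-\int_{B_v}\rho\,d\nu\Big)d\nu^k(y).$$
When $\rho$ is bounded away from zero, the integral is the mean of $\Psi$ at the first $k$ points of a Poisson process of intensity $\rho\,d\nu$.

Put $\Lambda(v)=\int_{B_v}f(x+hy)\,d\nu(y)$. On $\{v\le\log^2n\}$, the density of $(X_1,Y_{(1);1},\dots,Y_{(k);1})$ with respect to $dx\,d\nu^k$ is $f(x)\prod_lf(x+hy_l)$ multiplied by
$$\frac{(n-1)\cdots(n-k)}{n^k}\Big(1-\frac{\Lambda(v)}n\Big)^{n-1-k}=e^{-\Lambda(v)}\Big\{1+O\Big(\frac{1+v^2}n\Big)\Big\}.\tag{A.1}$$

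Given $X_1$, the probability content of its $l$th neighbour ball is Beta$(l,n-l)$. By convexity, a ball centred in $C$ with radius at most $\operatorname{diam}C$ has a fixed fraction of its volume in $C$. Hence $nV_{(l);1}$ has exponential tails, uniformly in $X_1$, $n$ and $f$.

The first lemma serves for the upper bounds. In it, $f$ is replaced outside a neighbourhood of $C_0$ by a smooth interpolation to the constant 1. The lower bound and the derivative bounds then hold on $\mathbb R^d$, with another constant $L$.

**Lemma A.1.** *Let $\Psi(x,y)=\sigma(x)\Upsilon(y)$, where $\sigma$ is supported in $C_0$ and $\Upsilon$ is a fixed function bounded by a polynomial in $v$. For $h\in\mathbb R$ put $\mathcal M(h)=\int\mathcal E_x[f(x+h\,\cdot)]\,dx$. Then*
$$\mathbb E_fT_n=\mathcal M(h)+O(\|\sigma\|_1/n),\qquad \operatorname{Var}_fT_n\lesssim\|\sigma\|_2^2/n .$$
*If $f$ is also infinitely smooth, then $|\mathcal M^{(i)}(h)|\lesssim\|\sigma\|_1$ for $i\le m$, and $|\mathcal M^{(i)}(h)|\lesssim\|\sigma\|_{r,1}$ for $i\le2r\le2m$. The constants involve only the first $m$ derivatives of $f$.*

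*Proof.* The formula for the mean follows from (A.1) and the exponential tails.

The variance bound is the usual Efron–Stein argument (see Evans, 2008). Deleting $X_n$ changes its own summand and the summands of the points having $X_n$ among their $k$ neighbours. There are $O(k)$ such points, by the cone covering argument of Stone (1977). Before and after deletion, the $i$th summand is at most $\Xi_i/n$, where $\Xi_i$ is $|\sigma(X_i)|$ times a polynomial in $nV_{(k+1);i}$. Cauchy–Schwarz and exchangeability give
$$\operatorname{Var}_fT_n\lesssim n\cdot n^{-2}\,\mathbb E_f\Xi_1^2\lesssim\|\sigma\|_2^2/n.$$

Differentiating $i$ times in $h$ produces integrals, with polynomial weights in the $y$'s, of expressions
$$\int\sigma(x)e^{-\Lambda(v)}\prod_q\partial^{\beta_q}f(x+hy'_q)\,dx,\qquad \sum_q|\beta_q|=i,\quad y_q'\in B_v .$$
Since $\Lambda(v)\ge a_1v$, the first derivative bound follows.

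Now let $i\le2r$. At most one factor has order $r+e$ with $e>0$, and the remaining factors then have total order at most $r-e$. Integrate by parts $e$ times in $x$. Afterwards neither $\sigma$ nor any copy of $f$ carries more than $r$ derivatives. This gives the second bound. ∎

Bounds on $\mathcal M(h)-\theta(f)$ obtained from this lemma extend to all of $\mathcal F_m$ by mollification. The next lemma treats arbitrary kernels. From now on $M=M_n$.

**Lemma A.2.** *Let $C'$ be a compact subset of the interior of $C$. Consider densities $f\in\mathcal F_m$ with $|f-1|\le1/4$ on $C$ which equal 1 on $C$ outside a fixed compact subset of the interior of $C'$. Define $\mathcal E_x$ from the truncated kernel $\Psi=\Psi_n\mathbf 1_{\{v\le\log^2n\}}$. Then*
$$\int_{C'}\!\int\Psi^2e^{-v}d\nu^kdx\lesssim M^2,\qquad\int_{C'}\!\int|\Psi|e^{-5v/8}d\nu^kdx\lesssim M.\tag{A.2}$$
*Moreover, for a number $b_n$ not depending on $f$,*
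$$\mathbb E_fT_n-\int_C\phi\,G(f)=b_n+\int_{C'}\big\{\mathcal E_x[f(x+h\,\cdot)]-\phi(x)G(f(x))\big\}dx+O(M/n).\tag{A.3}$$

*Proof.* The first bound in (A.2) is (A.1) for the uniform density. The second follows by Cauchy–Schwarz.

Let $P_0$ and $P_f$ be the probability contents of the $k$th neighbour ball under the uniform density and under $f$. Then
$$|P_f-P_0|\le\tfrac14\min(P_0,1-P_0)\le\tfrac12P_0(1-P_0).$$
The likelihood ratio $R$ of $(X_1,Y_{(1);1},\dots,Y_{(k);1})$ therefore satisfies $R\lesssim(1+P_0/2)^n\le e^{2nP_f/3}$.

On the event $\Omega=\{v>\log^2n\}$ we have $nP_f\gtrsim\log^2n$. Under $f$, the variable $P_f$ is Beta$(k,n-k)$, so $\mathbb E_fR\mathbf 1_\Omega=O(n^{-2})$. Thus
$$\mathbb E_f|\Psi_n|\mathbf 1_\Omega\le M(\mathbb E_fR\mathbf 1_\Omega)^{1/2}=O(M/n).$$

Off $\Omega$, the contribution of $x\notin C'$ does not depend on $f$ when $n$ is large. For $x\in C'$, use (A.1), (A.2) and $\Lambda(v)\ge3v/4$. ∎

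We also need a fractional derivative of Weyl type. For $2\le\mu\le3$, large $s$, and $F(1+it)=O((1+|t|)^{2k+1})$, put
$$I_s[F](\mu)=\frac{\Gamma(s+1)}{2\pi}\int_{\mathbb R}F(1+it)\,(\mu-1-it)^{-s-1}dt .$$
It has the following properties, where $\lambda$ denotes the argument of $F$.

**I1.** $I_s[e^{-\lambda u}]=u^se^{-\mu u}$ for $u>0$. This is Fourier inversion.

**I2.** $I_s[\lambda^p]=\Gamma(s-p)\mu^{p-s}/\Gamma(-p)$. For $p<0$, integrate I1 against $u^{-p-1}$; then continue analytically in $p$. Differentiation in $p$ gives
$$I_s[\log\lambda]=-\Gamma(s)\mu^{-s},\qquad I_s[\lambda\log\lambda]=\Gamma(s-1)\mu^{1-s}.$$

**I3.** If $R$ is analytic and $O((1+|\lambda|)^{2k+1})$ on $\operatorname{Re}\lambda\le1$, then
$$I_s[R]=0,\qquad I_s[R/\lambda]=\Gamma(s+1)R(0)\mu^{-s-1}.$$
This follows by closing the contour to the left.

The last lemma gives two linear identities satisfied by every kernel. They are the source of the lower bound.

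**Lemma A.3.** *Let $\Psi(y)$ be integrable with bounded support. For $b\in\mathbb R^d$, put*
$$E(\lambda,b,c)=\mathcal E[\lambda+b\cdot y+\gamma c|y|^2],\qquad\mathcal D=\partial_\lambda\partial_c-\gamma\Delta_b .$$
*For $s$ large, depending only on $k$ and $d$,*
$$\sum_{j=0}^{k+1}(-1)^j\binom{k+1}jI_{s-j(1+\gamma)}\big[\mathcal D^jE(\lambda,0,0)\big]=0,\tag{A.4}$$
$$\sum_{j=0}^k\binom kjI_{s-j\gamma}\big[\lambda^{-1}\partial_c^jE(\lambda,0,0)\big]=0.\tag{A.5}$$

*Proof.* By Fubini's theorem we may fix $y_1,\dots,y_k$. Then $E$ is replaced by $P\,e^{-\lambda v-cv^\gamma}$, where
$$P(\lambda,b,c)=\lambda\prod_{l=1}^k(\lambda+b\cdot y_l+\gamma c|y_l|^2).$$
This equals $P(-\partial_u,-\nabla_z,-\partial_w)e^{-\lambda u-b\cdot z-cw}$, evaluated at $(u,z,w)=(v,0,v^\gamma)$.

On this exponential, $\mathcal D$ acts as multiplication by $uw-\gamma|z|^2$. By I1, the left side of (A.4) is therefore
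$$P(-\partial_u,-\nabla_z,-\partial_w)\big\{q^{k+1}u^{s-(k+1)(1+\gamma)}e^{-\mu u}\big\},\qquad q=u^{1+\gamma}-uw+\gamma|z|^2 .$$
The function $q$ vanishes at the evaluation point, and the operator is a product of $k+1$ directional derivatives. So the only term that can survive is the one in which each derivative falls on a different factor $q$. But the derivative belonging to the $k$th neighbour gives
$$(\partial_u+y_k\cdot\nabla_z+\gamma v^{\gamma-1}\partial_w)q=\gamma v^\gamma-\gamma v^\gamma=0 .$$
This proves (A.4). For (A.5), repeat the argument with $P/\lambda$, which has $k$ factors, and with $(u^\gamma-w)^k$ in place of $q^{k+1}$. ∎

Finally, we use the two-constants theorem in the following form (Ransford, 1995, Section 4.3). Let $U$ be an open disc or rectangle, $U_0\subset U$ a segment and $U_1\subset U$ a compact set. There is $\vartheta>0$ such that every bounded analytic $F$ on $U$ satisfies
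$$\sup_{U_1}|F|\le\big(\sup_{U_0}|F|\big)^\vartheta\big(\sup_U|F|\big)^{1-\vartheta}.$$

### Proof of Theorem 3.1

Let $\varepsilon$ be the maximal absolute bias. Choose smooth functions $\chi_0,\chi_1$, compactly supported in the interior of $C$, such that $\int\chi_0\phi\neq0$ and $\chi_1=1$ near the support of $\chi_0$. Convolve both with the uniform density on $[0,t_0]^d$, with $t_0$ small enough to preserve these properties. Their Fourier transforms now vanish on $(2\pi/t_0)\mathbb Z^d\setminus\{0\}$.

Rescale $\chi_0$ so that $\int\chi_0\phi=1$. In Lemma A.2, let $C'$ be a compact neighbourhood of both supports. Steps 1–5 treat the case $K\le m$, and Step 6 treats $m<K$.

**Step 1: random waves.** Consider, on $C$,
$$f(x)=1+a(x)\sum_{l=1}^K\cos(\xi_l\cdot x+\omega_l),\qquad a=A\chi_1+A'\chi_0,$$
with $\xi_l\in(2\pi/t_0)\{1,\dots,2K+1\}^d$. These functions integrate to one. For $|A|,|A'|\le A_0$, a small constant, they belong to $\mathcal F_m$ and Lemma A.2 applies.

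Let the phases $\omega_l$ be independent and uniform on $[0,2\pi]$, and put $Z=\sum_l\cos\omega_l$. For $\zeta\in\mathbb R^{dK}$ define
$$\Phi(\zeta)=b_n+\int_{C'}\mathbb E_\omega\Big\{\mathcal E_x\Big[1+a(x+hy)\sum_l\cos(\zeta_l\cdot y+\omega_l)\Big]-\phi(x)G(1+a(x)Z)\Big\}dx .$$
Average (A.3) over the phases, shifting $\omega_l$ by $\xi_l\cdot x$ for each $x$. This gives $|\Phi(h\xi)|\le\varepsilon+O(M/n)$ at every grid point $\xi$.

By (A.2), the derivatives of $\Phi$ of order $2K+1$ are $O(M)$. Also $1/n\lesssim h^{2K+1}$, because $d>2K$. A polynomial of degree $2K$ is determined by its values on the grid, so Taylor's formula gives
$$|\partial^\beta\Phi(0)|\lesssim\eta:=\varepsilon h^{-2K}+Mh,\qquad|\beta|\le2K.\tag{A.6}$$

We shall prove that $\eta\gtrsim M^{-\kappa_1}$ for some $\kappa_1$. The theorem then follows with any $\kappa>d(\kappa_1+1)$, since $Mh=o(M^{-\kappa_1})$. We may assume that $\eta\le1$.

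**Step 2: extracting the operator $\mathcal D$.** Replacing $a(x+hy)$ by $a(x)$ changes the derivatives in (A.6) by $O(Mh)$, so we make this replacement. Let $E_x$ be the function of Lemma A.3 for the kernel $\Psi(x,\cdot)$.

At $\zeta_l=0$, the $l$th wave has gradient $-a\sin\omega_l\;y$ and Laplacian $-a\cos\omega_l\,|y|^2$ with respect to $\zeta_l$. By the chain rule, $\Delta_{\zeta_l}$ acts on $E_x$ at the point $(1+aZ,0,0)$ as
$$a^2\sin^2\omega_l\,\Delta_b-\gamma^{-1}a\cos\omega_l\,\partial_c .$$
Integration by parts in the phase gives
$$\mathbb E\{\cos\omega\,F(a\cos\omega)\}=a\,\mathbb E\{\sin^2\omega\,F'(a\cos\omega)\}.$$
Under the expectation, the operator can therefore be replaced by $-\gamma^{-1}a^2\sin^2\omega_l\,\mathcal D$.

For $0\le j\le K$ put
$$\Pi_j=\prod_{l\le j}\sin^2\omega_l,\qquad D_{j,x}(\lambda)=\mathcal D^jE_x(\lambda,0,0)-\mathbf 1_{\{j=0\}}\phi(x)G(\lambda).$$
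Applying (A.6) to $\Delta_{\zeta_1}\cdots\Delta_{\zeta_j}\Phi(0)$ yields
$$\mathbf 1_{\{j=0\}}b_n+\int_{C'}a(x)^{2j}\,\mathbb E\{\Pi_jD_{j,x}(1+a(x)Z)\}\,dx=O(\eta).\tag{A.7}$$

By (A.2), the second derivative of the left side in $A'$ is $O(M)$. A difference quotient with step $A_0\sqrt\eta$ shows that its first derivative at $A'=0$ is $O(M\sqrt\eta)$.

Set $E=\int\chi_0E_x\,dx$ and
$$D_j(\lambda)=\int\chi_0D_{j,x}(\lambda)\,dx=\mathcal D^jE(\lambda,0,0)-\mathbf 1_{\{j=0\}}G(\lambda).$$
Since $\chi_1=1$ on the support of $\chi_0$, the first derivative just bounded equals $\frac{d}{dA}[A^{2j}\mathbb E\{\Pi_jD_j(1+AZ)\}]$. Integrating from $A=0$ gives
$$A^{2j}\mathbb E\{\Pi_jD_j(1+AZ)\}-\mathbf 1_{\{j=0\}}D_0(1)=O(M\sqrt\eta),\qquad|A|\le A_0.\tag{A.8}$$

**Step 3: analytic continuation.** By (A.2), $D_j$ is analytic and $O(M|\lambda|^{k+1})$ on $\operatorname{Re}\lambda\ge3/4$. The left side of (A.8) is therefore analytic and $O(M)$ for complex $|A|<1/(4K)$. By the two-constants theorem it is $O(M\eta^{\vartheta})$ on $|A|\le1/(8K)$, for some $\vartheta>0$.

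Restricting all phases to $[\pi/4,\pi/3]$ shows that $\mathbb E(\Pi_jZ^{2i})\gtrsim4^{-i}$. Cauchy's inequalities then give
$$\frac{|D_j^{(2i)}(1)|}{(2i)!}\lesssim M\eta^\vartheta(16K)^{2i},\qquad(i,j)\ne(0,0).$$
Consequently,
$$F_j(\lambda)=D_j(\lambda)+D_j(2-\lambda)-2\cdot\mathbf 1_{\{j=0\}}D_0(1)$$
is $O(M\eta^\vartheta)$ on $|\lambda-1|\le1/(32K)$.

The function $F_j$ is analytic on the strip $|\operatorname{Re}\lambda-1|\le1/4$. A second application of the two-constants theorem gives $\vartheta'>0$ such that
$$|F_j(1+it)|\lesssim\begin{cases}\delta:=M\eta^{\vartheta'},&|t|\le6,\\ M|t|^{k+1},&|t|>6.\end{cases}\tag{A.9}$$
Splitting the integral at $|t|=6$, we obtain
$$|I_{s'}[F_j](\mu)|\lesssim\Gamma(s+1)(\delta+M6^{-s}),\qquad s-K(1+\gamma)\le s'\le s.\tag{A.10}$$
This holds uniformly in large $s$ and in $2\le\mu\le3$.

**Step 4: applying the identities.** We claim that, for all large $s$,
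$$s^{-2}3^{-s}\lesssim\delta+M6^{-s}.\tag{A.11}$$

Suppose first that $K=k+1$. The difference $D_j-F_j$ extends analytically to $\operatorname{Re}\lambda\le1$, so $I_{s'}[D_j]=I_{s'}[F_j]$ by I3. Identity (A.4) expresses $I_s[G]$ as a fixed linear combination of the $I_{s-j(1+\gamma)}[D_j]$. On the other hand, I2 gives $|I_s[G]|\gtrsim\Gamma(s+1)s^{-2}3^{-s}$. Thus (A.10) implies (A.11).

Suppose next that $K=k$. If the kernel is radial, $E$ does not depend on $b$, because $b\cdot y_l$ integrates to zero on each sphere. If $k=1$, then $E$ is affine in $b$. In both cases $\Delta_bE=0$, so $D_j=H_j^{(j)}$, where
$$H_j(\lambda)=\partial_c^jE(\lambda,0,0)-\mathbf 1_{\{j=0\}}G(\lambda).$$

Let $\tilde F_j$ be the $j$-fold primitive of $F_j$ starting at $\lambda=1$. By (A.9), the function $\tilde F_j/\lambda$ also satisfies (A.10). Moreover, $H_j-\tilde F_j$ equals $-(-1)^jH_j(2-\lambda)$ plus a polynomial of degree at most $k$. By I3, $I_{s-j\gamma}[(H_j-\tilde F_j)/\lambda]$ is a multiple of $\mu^{j\gamma-s-1}$.

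Identity (A.5) now gives, for some numbers $e_j$ not depending on $\mu$,
$$\sup_{2\le\mu\le3}\Big|\mu^{s+1}I_s[G/\lambda](\mu)-\sum_{j=0}^ke_j\mu^{j\gamma}\Big|\lesssim3^s\,\Gamma(s+1)(\delta+M6^{-s}).$$
By I2, the first term is a multiple of $\mu^p$, where $p=1$ in the entropy case. Its coefficient has modulus $\gtrsim\Gamma(s+1)/s$. Since $0<p<\gamma$, the function $\mu^p$ lies at positive distance from the span of $1,\mu^\gamma,\dots,\mu^{k\gamma}$ on $[2,3]$. Hence (A.11) holds again.

**Step 5: choice of $s$.** Take $s=s_0+2\log_2M$, with $s_0$ a large constant. Then $M6^{-s}\le2^{-s/2}3^{-s}$, which is absorbed into the left side of (A.11). Hence $\delta\gtrsim4^{-s}\gtrsim M^{-4}$. This gives $\eta\gtrsim M^{-5/\vartheta'}$, as required.

**Step 6: the case $m<K$.** At least one of the functions $\chi=\chi_1\pm\chi_0$ has $\int\chi^2\phi\ne0$, since the two integrals differ by 4. For this $\chi$, take $f=1+Au$, where
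$$u(x)=\chi(x)\cos(2\pi Nx^{(1)}/t_0+\omega).$$
Here $x^{(1)}$ is the first coordinate, $\omega$ is a uniform phase, and $N$ is independent and uniform on $\{1,\dots,N_0\}$. Let $A$ be a small constant multiple of $N_0^{-m}$, so that $f\in\mathcal F_m$.

The field $u(x+h\,\cdot)$ is centred. On the truncated region, the bound for the Dirichlet kernel shows that its covariance satisfies
$$|\varrho(y,y')|\lesssim\min\{1,(N_0h|y^{(1)}-y'^{(1)}|)^{-1}\}.$$

Expand $\mathcal E_x[f(x+h\,\cdot)]$ in $A$ and average over $(N,\omega)$. The linear term vanishes. The quadratic term is $A^2\int\Psi\,\Theta\,e^{-v}d\nu^k$, where, with $y_0=0$,
$$\Theta=\sum_{0\le l<l'\le k}\varrho(y_l,y_{l'})-\sum_{l=0}^k\int_{B_v}\varrho(y_l,\cdot)\,d\nu+\frac12\iint_{B_v^2}\varrho\,d\nu\,d\nu .$$
Integrating over a first coordinate gives $\int\Theta^2e^{-v}d\nu^k\lesssim(N_0h)^{-1}$. By (A.2) and (A.3), the averaged mean of $T_n$ therefore differs from $\mathbb E_0T_n$ by
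$$O\big(MA^2(N_0h)^{-1/2}+MA^3+M/n\big).$$
The averaged target changes by $\frac14A^2G''(1)\int\chi^2\phi+O(A^3)$.

Take $N_0=\lceil\kappa_2M^2/h\rceil$ with $\kappa_2$ a large constant. Then
$$\varepsilon+M/n\gtrsim A^2\asymp M^{-4m}h^{2m}.$$
Since $d>2m$, the term $M/n$ is negligible when $M\le n^{1/\kappa}$ and $\kappa$ is large. ∎

### Proof of Theorem 3.2

The variance bounds follow from Lemma A.1, and bounded size follows from the exponential tails. By the same lemma and Taylor's formula, the bias bounds will follow if, for smooth $f$,
$$\mathcal M(0)=\theta(f),\qquad \mathcal M'(0)=\dots=\mathcal M^{(2K-1)}(0)=0.$$

**Part (i).** Let $\Gamma_l$ be a Gamma$(l,1)$ variable and put
$$Q(t)=\sum_{l=1}^kw_l\frac{\Gamma(l)}{\Gamma(l+1/2)}\,\mathbb P(\Gamma_l>t).$$
The Poisson interpretation of $\mathcal E_x$ gives
$$\mathcal M(h)=\frac12\int\phi f\int_0^\infty v^{-1/2}Q(\Lambda(v))\,dv\,dx .$$
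Write $Q_e=\frac12\int_0^\infty t^{2e/d-1/2}Q(t)\,dt$. Equations (2.4) say that $Q_0=1$ and $Q_1=\dots=Q_{k-1}=0$. In particular, $\mathcal M(0)=\theta(f)$.

The Taylor expansion of $\Lambda$ in $h$ is
$$\Lambda(v)\sim v\Big\{f(x)+\sum_{e\ge1}c_eh^{2e}v^{2e/d}\Delta^ef(x)\Big\},$$
with constants $c_e$ and $c_1=1/(2d+4)$. The coefficient of $h^{2e}$ in $Q(\Lambda(v))$ is thus a combination of terms
$$v^{2e/d}\,\mathfrak m\,\partial_\lambda^aQ(v\lambda)\big|_{\lambda=f(x)}.$$
Here $\mathfrak m$ is a product of $a$ factors $\Delta^{i}f$, $i\ge1$, of total order $2e$. Integrating in $v$, we find that the coefficient of $h^{2e}$ in $\mathcal M$ is a combination of
$$Q_e\int\phi\,f^{1/2-a-2e/d}\,\mathfrak m.\tag{A.12}$$
These terms vanish for $1\le e<k$, and there are no odd powers of $h$. This proves (i).

**Part (ii).** Call an expression in $h$ and $f$ *attainable* if, for all smooth $f$, it equals $\mathcal M(h)+O(h^{2k+1})$ for one kernel of the following form. The kernel is a finite sum of terms $h^e\sigma(x)\Upsilon(y)$, with $e\ge0$ an integer, $\sigma$ a derivative of $\phi$ of order at most two, and $\Upsilon$ as in Lemma A.1.

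It suffices to show that $\theta(f)$ is attainable. Indeed, replacing each term by $(-h)^e\sigma(x)\Upsilon(-y)$ turns $\mathcal M(h)$ into $\mathcal M(-h)$. Averaging the two kernels removes the power $h^{2k+1}$.

*Building blocks.* Let $\mathfrak m$ be a product of $a$ derivatives of $f$, where $1\le a\le k-1$, of total order $o\le2k$. Let $\tau'=\tau-a-o/d>0$. Put $\Lambda_1=\Lambda(v)-vf(x)$ and $N=k-a$, and define
$$U_{\tau,\mathfrak m}(x)=\frac{h^o\mathfrak m}{\Gamma(\tau)}\int_0^\infty v^{\tau-1}e^{-\Lambda(v)}\sum_{i<N}\frac{\Lambda_1^i}{i!}\,dv .$$
We extend the notation linearly to sums of such products with the same $a$ and $o$. Since $e^{-t}\sum_{i<N}t^i/i!=1-t^N/N!+O(t^{N+1})$,
$$U_{\tau,\mathfrak m}=h^o\mathfrak m\Big\{f^{-\tau}-h^{2N}\frac{\Gamma(\tau+N\gamma)}{N!\,\Gamma(\tau)}(c_1\Delta f)^Nf^{-\tau-N\gamma}+O(h^{2N+2})\Big\}.\tag{A.13}$$

Let $\sigma$ be $\phi$ or a first derivative of $\phi$. We claim that
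$$\int\sigma f\,U_{\tau,\mathfrak m}\ \text{ is attainable, and so is }\ h\int\sigma\,\partial_if\;U_{\tau,\mathfrak m}\ \text{ if }\tau'>1/d.\tag{A.14}$$

To prove this, choose polynomials $P_\beta$ with $\int_{B_1}P_\beta(y)y^{\beta'}d\nu=\beta!\,\mathbf 1_{\{\beta'=\beta\}}$ for $|\beta|,|\beta'|\le2k$. Up to $O(h^{2k+1})$, each $h^{|\beta|}\partial^\beta f(x)$ may be replaced by
$$v^{-1-|\beta|/d}\int_{B_v}P_\beta(v^{-1/d}y)f(x+hy)\,d\nu .$$
Do this in $\mathfrak m$, and also for the term $f(x)$ in $\Lambda_1$. Then $U_{\tau,\mathfrak m}$ becomes a combination of terms
$$\int_0^\infty v^{\tau'-1}e^{-\Lambda(v)}\prod_{l=1}^j\Big\{\int_{B_v}P_l(v^{-1/d}y)f(x+hy)\,d\nu\Big\}dv,\qquad j\le k-1,\tag{A.15}$$
with polynomials $P_l$. Such a term is the Poisson mean of
$$\Upsilon(y)=\int_{|y_j|^d}^{|y_{j+1}|^d}v^{\tau'-1}\sum_\pi\prod_{l=1}^jP_l(v^{-1/d}y_{\pi(l)})\,dv,$$
where $\pi$ runs over the permutations of $\{1,\dots,j\}$. Indeed, the range of integration is the set of $v$ for which $B_v$ contains exactly $j$ points. This proves the first claim in (A.14).

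For the second claim, write
$$h\int\sigma\,\partial_if\;U=-h\int(\partial_i\sigma)fU-\int\sigma f\,h\partial_iU.$$
It remains to represent $h\partial_{x_i}$ of (A.15) as a Poisson mean. Use $h\partial_{x_i}f(x+hy)=\partial_{y_i}f(x+hy)$ and the divergence theorem on $B_v$, both in the product and in $\Lambda$.

The volume terms again have the form (A.15), with $\tau'-1/d$ in place of $\tau'$. Each surface term involves at most $k-1$ points inside $B_v$ and one point on its boundary. After integration in $v$, it is the Poisson mean of a function of at most $k$ neighbours, of modulus $O(v^{\tau'-1/d})$. This proves (A.14).

*Removing the term of order $h^{2k}$.* Start from the statistic of part (i). By (A.13) and (A.14), $h^{2k}$ times any term (A.12) with $e=k$ and $a\le k-1$ is attainable; here $\tau'=1/2$.

Put $q=1/2+2/d$ and $q'=q+(k-1)\gamma$. The remaining term, with $a=k$, is a multiple of $J_1$, where
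$$J_1=\int\phi f^{-q'}(\Delta f)^k,\qquad J_2=\int\phi f^{-q'-1}(\Delta f)^{k-1}|\nabla f|^2,$$
$$J_3=\int f^{-q'}(\Delta f)^{k-1}\nabla\phi\cdot\nabla f,\qquad J_4=\int\phi f^{-q'}\nabla f\cdot\nabla\{(\Delta f)^{k-1}\}.$$
The second claim in (A.14), with $\tau=q'$ and $a=k-1$, shows that $h^{2k}J_3$ and $h^{2k}J_4$ are attainable. The values of $\tau'$ are $1/2+2/d$ and $1/2+1/d$, respectively.

The following expression is also attainable by (A.14):
$$\int\phi f\,U_{q+1,\Delta f}-qh\sum_i\int\phi\,\partial_if\;U_{q+1,\partial_if}+h\sum_i\int(\partial_i\phi)f\,U_{q+1,\partial_if}.$$
Expand it by (A.13), with $N=k-1$. The leading term is $h^2\int\operatorname{div}(\phi f^{-q}\nabla f)=0$. The next term is a non-zero multiple of $h^{2k}(J_1-qJ_2+J_3)$, which is therefore attainable.

Finally, integrating $\operatorname{div}\{\phi f^{-q'}(\Delta f)^{k-1}\nabla f\}$ gives
$$J_1-q'J_2+J_3+J_4=0.$$
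As $k\ge2$, we have $q'\ne q$, so $J_2$ can be eliminated. Hence $h^{2k}J_1$ is attainable, and so is $\theta(f)$. ∎

### Proof of Corollary 3.2

For the upper bound, use (3.1) with $r=\min(k,m,\lfloor d/2\rfloor)$. Then $\|\varphi_{j,z}\|_{r,1}\lesssim2^{j(r-d/2)}\le1$. Since $4\lfloor d/2\rfloor\ge d$, we obtain
$$\mathcal R_n\lesssim n^{-1}+n^{-4\min(k,m)/d}.$$

For the lower bound, recall that $\sum_z\varphi(x-z)=1$, with boundedly many non-zero terms. Thus $\sum_z\varphi(x-z)^2\gtrsim1$. For a given sample and large $j$, no $\varphi_{j,z}$ has two observations in its support. Summing over the $z$ allowed in $\mathcal R_n$, we have almost surely
$$\liminf_{j\to\infty}2^{-jd}\sum_z\hat\alpha_{j,z}^2\gtrsim n^{-2}\sum_iW_i^2\mathbf 1_{C_0}(X_i).$$
Under the uniform density, $\alpha_{j,z}=2^{-jd/2}\to0$. Fatou's lemma therefore gives
$$\mathbb E_0W_1^2\mathbf 1_{C_0}(X_1)\lesssim n\mathcal R_n.$$

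Suppose that $\mathcal R_n<n^{-1+\epsilon}$, and fix one allowed pair $(j,z)$. The statistic $\hat\alpha_{j,z}$ then has size $O(n^{\epsilon/2})$. For small $\epsilon$, Theorem 3.1 gives $\mathcal R_n\gtrsim n^{-\kappa\epsilon-4\min(k,m)/d}$. This is a contradiction for $\epsilon$ small and $n$ large. ∎

### Proof of Theorem 4.1

For large $J$, the $O(2^{Jd})$ functions $\varphi_{J,z}$ meeting $C_0$ are supported in a slightly larger interior cube. Apply Theorem 3.2(i) to that cube. We have $\|\varphi_{J,z}\|_1\lesssim2^{-Jd/2}$. Also $\sqrt f$ has $m$ bounded derivatives, so its projection error on $C_0$ is $O(2^{-Jm})$. By (3.2), the risk is at most a constant multiple of
$$2^{-2Jm}+2^{Jd}/n+n^{-2\min(2k,m)/d}.$$
The upper bound follows because $n^{-2m/d}\le n^{-2m/(2m+d)}$.

Conversely, fix $\varphi_{j,z}$ supported in $C_0$. For $J\ge j$, the dilation equation gives $\int\hat g_J\varphi_{j,z}=\hat\alpha_{j,z}$. The risk is thus at least $\mathbb E_f(\hat\alpha_{j,z}-\alpha_{j,z})^2$. If $4k/d<2m/(2m+d)$, then $d>4k$ and $m>2k$, and Theorem 3.1 gives the lower bound $n^{-4k/d}$.

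Otherwise, we use the classical fact that every estimator of $f$ has maximal squared $L_2(C_0)$ risk $\gtrsim n^{-2m/(2m+d)}$ over $\mathcal F_m$ (Bretagnolle and Huber, 1979; Tsybakov, 2009, Chapter 2). It transfers to $\sqrt f$ by truncating $\hat g_J$ to $[0,\sqrt L]$ and squaring. ∎

### Proof of Proposition 4.1

The transformed sample has density $f\circ S_t$, and Lemma A.1 applies to it for each fixed $t$. In the original coordinates, expansion (A.12) holds with $k=1$ and with $\Delta$ replaced by
$$t^{2d-2}\partial_1^2+t^{-2}(\partial_2^2+\dots+\partial_d^2).$$
The coefficient of $h^{2e}$ is therefore a combination of the powers $t^{2(id-e)}$, $0\le i\le e$. For $1\le e<d$, none of these exponents is zero.

Distinct powers of $t$ are linearly independent. So we can choose finitely many $t_q$ and $u_q$ such that $\sum_qu_q=1$ and $\sum_qu_qt_q^{2(id-e)}=0$ for all these exponents. For the combined statistic, the derivatives of $\mathcal M$ of orders $1,\dots,2d-1$ vanish at zero.

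Hence (3.1) and (3.2) hold with $k$ replaced by $d$, and the variance bound is unchanged. The upper-bound arguments for Corollary 3.2 and Theorem 4.1 now give the result. ∎
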